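# How Many Executions Does It Take to Select a Correct Solution with Plausible Tests?

Claude

*Autonomous unpublished manuscript*

## Abstract

Strategies such as MaxPass, CodeT and $\mathcal B^4$ select a generated program after running every candidate on every generated test. We ask how many of these executions are necessary, and how many are caused by not knowing which tests are correct. We work in the independent generative model behind $\mathcal B^4$, with an unlimited supply of solutions and tests and a small probability $p$ that a solution is correct.

First, fix the other parameters, and suppose incorrect solutions pass correct tests more often than incorrect ones. A parameter-free strategy then reaches Pass@1 $1-e^{-\kappa pT}+o(1)$ with $T$ executions, for an explicit $\kappa$. This is optimal even if all test labels are revealed.

Second, for known parameters bounded away from 0 and 1, the optimal budget for any fixed Pass@1 has order
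$$\frac1p+\frac1{\Delta^2}\ln\Big(1+\frac{\Delta^2}{p}\min\Big\{\frac1{\mu^2},\ln\frac1p\Big\}\Big).$$
Here $\Delta$ is the pass-rate gap between correct and incorrect tests, and $\mu$ is the gap between correct and incorrect solutions.

Third, in a symmetric family with $\mu=0$ and known $p,\Delta\to0$, we find the exact limiting Pass@1 in four regimes. In one of them, a second correct solution is needed to recognize the first. In another, discarding solutions by an arbitrary rule is optimal at small budgets.

## 1 Introduction

A language model can generate both candidate solutions and the tests used to choose among them. Neither can be trusted. Chen et al. [1] gave a probabilistic model of this situation and derived $\mathcal B^4$, an approximation to the maximum a posteriori selection. Like the heuristics before it [2, 3], $\mathcal B^4$ takes the complete matrix of test results as its input.

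That matrix is expensive on hard tasks, where many candidates must be examined before a correct one appears. Xing [4] recently showed how to reproduce a consensus rule's decision from part of a given matrix. To our knowledge, the number of executions needed to find a *correct* solution in the model of [1] has not been studied. The difficulty is that executions serve two purposes: they eliminate solutions, and they reveal which tests can be used for elimination.

In this work, we treat the execution schedule as part of the selection strategy and prove matching upper and lower bounds as correct solutions become rare. The lower bounds hold for all adaptive strategies. Our contributions are as follows.

- **Optimal strategy.** For fixed parameters with a positive test gap, unlabeled tests cost nothing to leading order. A strategy that knows only its budget matches the best strategy with labeled tests. Every nonadaptive schedule loses a logarithmic factor (Theorem 1).
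- **Execution complexity.** We determine the optimal budget up to constants, uniformly over known test parameters bounded away from 0 and 1 (Theorem 2). A test gap of order $\sqrt{p\ln\ln(1/p)}$ already suffices to match the order achievable with labels.
- **Exact limits.** For a symmetric family in which a solution's pass rate is uninformative, we identify four regimes and their limiting Pass@1, including constants (Theorem 3).

## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$ and use $a\ll b$ for $a/b\to0$. The symbols $o_P$ and $O_P$ denote bounds in probability. Entropy $H$, mutual information $I$ and relative entropy $\mathrm{KL}$ use natural logarithms. Budgets are rounded down. A solution or test is *fresh* if it has not been used.

### 2.1 Problem Definition

We use the generation process of [1], with infinitely many solutions and tests. We write $p$ for its parameter $\theta_x$.

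**Assumption 1.** The solution labels $X_i\sim\mathrm{Bern}(p)$ and test labels $Y_j\sim\mathrm{Bern}(\theta_y)$ are independent, with 1 meaning correct. Given the labels, the passing states $E_{ij}$ are independent. If $X_i=1$, then $E_{ij}=Y_j$. If $X_i=0$, then $E_{ij}\sim\mathrm{Bern}(\theta_1)$ when $Y_j=1$, and $E_{ij}\sim\mathrm{Bern}(\theta_0)$ when $Y_j=0$.

An **execution** reveals one entry $E_{ij}$. A strategy with budget $T$ makes at most $T$ executions, possibly adaptively and at random, and selects a solution $\hat\imath$. Its Pass@1 is $P(X_{\hat\imath}=1)$.

Let $V(T)$ be the best Pass@1 when the four parameters are known. Let $V^{\rm lab}(T)$ be the best Pass@1 when $Y$ is also known. Define
$$T_\delta=\min\{T:V(T)\ge1-\delta\}.$$

An incorrect solution passes a fresh test with probability $q=\theta_y\theta_1+(1-\theta_y)\theta_0$. Our results involve
$$\Delta=\theta_1-\theta_0,\qquad \mu=\theta_y-q,\qquad \kappa=\max\{\theta_0,1-\theta_1\},$$
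$$L=\ln(1/p),\qquad K=\min\{\mu^{-2},L\},\qquad s=\Delta^2/p .$$
An execution **exposes** solution $i$ if $E_{ij}\ne Y_j$. Thus $\kappa$ is the largest probability that one execution exposes an incorrect solution.

### 2.2 Existing Strategies

MaxPass compares the pass rates of solutions, so its signal is $\mu$. CodeT [2] also uses the fact that correct solutions have identical results. The likelihood in $\mathcal B^4$ additionally accounts for the different pass rates of correct and incorrect tests, whose gap is $\Delta$. All three use a fixed rectangle of executions. We ask:

- *RQ1: For a fixed test quality, how many executions does the absence of test labels cost?*
- *RQ2: How does the optimal budget depend on $p$, $\Delta$ and $\mu$?*
- *RQ3: How does optimal selection change as the test gap vanishes?*

## 3 Methodology

### 3.1 A Parameter-Free Strategy

When $\Delta>0$ is fixed, a small pilot matrix identifies the correct tests, even if the pilot contains no correct solution. Any of our algorithms returns an arbitrary solution if it exhausts its budget or has no candidate left.

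> **Algorithm 1** (input: the budget $T$).
> 1. Let $m=\lceil\ln^2T\rceil$. Run $m$ solutions on $m$ tests, and let $f_j$ be the pass frequency of test $j$.
> 2. Set $\hat Y_j=1$ if $f_j>(\min f+\max f)/2$, and $\hat Y_j=0$ otherwise.
> 3. If $1-\max f\ge\min f$, keep the tests with $\hat Y_j=1$. Otherwise keep those with $\hat Y_j=0$.
> 4. Take fresh solutions one at a time. Run each on the kept tests, discarding it at its first result different from $\hat Y_j$. Return the first one that is not discarded.

Step 3 may keep only the incorrect tests. Passing such a test exposes a solution just as failing a correct test does.

### 3.2 Working with Weak Signals

When $\Delta$ is small, labeling a test costs about $\Delta^{-2}$ executions. We therefore label only enough tests to shorten the candidate list, and we tolerate errors in those labels.

A **sieve** with parameters $(a,h,n)$ subjects a solution to at most $n$ trials, each of which may produce a *strike*. It discards the solution as soon as the number of strikes in the first $t$ trials exceeds $at+h$.

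> **Algorithm 2.**
> 1. **Vet.** Run each of $n$ tests on its own fresh solutions, and form a guess $\hat Y_j$.
> 2. **Screen.** Sieve $N$ fresh solutions. Trial $j$ runs vetted test $j$, and a result different from $\hat Y_j$ is a strike.
> 3. **Confirm** a survivor by one of two methods.
>    - *Matching.* Run fresh tests, one at a time, on all remaining solutions. After each test, discard every solution whose string of results on these tests is unique. After $\Theta(L)$ tests, return a remaining solution.
>    - *Rate testing.* Sieve the survivors again and return one that remains. Each trial runs $\lceil5/\mu^2\rceil$ fresh tests. It gives a strike if the pass frequency is at least as close to $q$ as to $\theta_y$.

The cheaper confirmation method costs $O(K)$ per incorrect survivor. With $N$ of order $1/p$, the total cost has the form
$$n\Delta^{-2}+p^{-1}+e^{-\Theta(n)}Kp^{-1}.$$
Appendix B specifies the parameters. The next section shows that no strategy improves on this trade-off.

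## 4 Theoretical Analysis

Assumption 1 holds throughout. All proofs are in the appendices.

### 4.1 Fixed Test Quality

**Theorem 1 (Test labels are asymptotically free).** *Fix $\theta_y\in(0,1)$ and $0\le\theta_0<\theta_1\le1$ with $\kappa>0$. As $p\to0$, the Pass@1 of Algorithm 1, $V(T)$ and $V^{\rm lab}(T)$ all equal*
$$1-e^{-\kappa pT}+o(1),$$
*uniformly in $T$. A strategy whose executions are chosen in advance has Pass@1 at most*
$$\sqrt p+2\ln\Big(\frac1{1-\kappa}\Big)\frac{pT}{L},$$
*even if it knows $Y$.*

For example, the simulations in [1] use $\theta_1=0.4$ and $\theta_0=0.1$. With these values, the limiting curve reaches 90% at $T\approx3.84/p$. At that budget, the Pass@1 of any rule applied to a fixed rectangle tends to zero.

> **Answer to RQ1:** For a fixed positive gap and $p\to0$, the absence of labels costs nothing to leading order. Fixing the executions in advance costs a factor $\Omega(\ln(1/p))$.

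### 4.2 The Optimal Budget

**Theorem 2 (Execution complexity).** *Fix $\eta\in(0,1/2)$ and $\delta\in(0,1)$. For all sufficiently small $p$ and all $\theta_y,\theta_0,\theta_1\in[\eta,1-\eta]$,*
$$T_\delta=\Theta\!\left(\frac1p+\frac1{\Delta^2}\ln\Big(1+\frac{\Delta^2K}{p}\Big)\right).$$
*The second term means $K/p$ when $\Delta=0$. The constants and the threshold on $p$ depend only on $\eta$ and $\delta$.*

The parameters may depend on $p$, and $\Delta$ may have either sign. The formula shows that the order $1/p$ is attainable exactly when $\min\{K,(\ln K)/s\}$ is bounded. In particular, $\Delta^2\ge p\ln L$ always suffices. The worst case is $\Theta(L/p)$.

The lower bound separates the two purposes of an execution. A budget of $T$ allows only $O(T/K)$ solutions to be examined in depth. Until a correct solution is among them, the strategy learns about $\Delta^2T$ nats concerning $Y$. With constant probability, this can increase the share of correct solutions among those examined by a factor of at most $e^{O(1+\Delta^2T)}$.

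> **Answer to RQ2:** For known parameters bounded away from 0 and 1, vetting $\Theta(\ln(sK))$ tests gives the optimal order when $sK\ge2$. When $sK<2$, no vetting is needed.

### 4.3 Four Regimes

Consider the **symmetric family**
$$\theta_y=\tfrac12,\qquad \theta_1=\tfrac{1+\Delta}2,\qquad \theta_0=\tfrac{1-\Delta}2,\qquad \Delta\ge0 .$$
Here $\mu=0$. Let $g(c)=1-(1+c)e^{-c}$, the probability that a Poisson variable of mean $c$ is at least 2. Its least concave majorant is
$$\hat g(c)=\begin{cases}c\,g(c_*)/c_*,&c\le c_*,\\ g(c),&c\ge c_*,\end{cases}$$
where $c_*\approx1.793$ is the positive solution of $e^c=1+c+c^2$.

**Theorem 3 (Exact limits).** *In the symmetric family, let $p\to0$ and $\Delta\to0$, and fix $c>0$. The following limits hold.*

| | Range of $s=\Delta^2/p$ | Budget $T$ | $\lim V(T)$ |
|---|---|---|---|
| (a) | $s\gg L$ | $2c/p$ | $1-e^{-c}$ |
| (b) | $\ln L\ll s\ll L$ | $2c/p$ | $g(c)$ |
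| (c) | $1/L\ll s\ll\ln L$ | $2c\ln(sL)/\Delta^2$ | $0$ if $c<1$, and $1$ if $c>1$ |
| (d) | $s\ll1/L$ | $c\log_2(1/p)/p$ | $\hat g(c)$ |

In (a), the vetted tests can single out one correct solution. In (b), they eliminate almost all incorrect solutions just as quickly, but a correct survivor can be recognized only by finding a second one. In (c), vetting dominates the budget and creates a sharp threshold.

In (d), vetting is too expensive to help. For $c<c_*$, an asymptotically optimal strategy keeps only the solutions whose first few results lie in an arbitrary fixed set. This helps because all correct solutions are kept or discarded together, which increases the chance of keeping two.

> **Answer to RQ3:** In the symmetric family, the optimal behavior changes at $\Delta^2\asymp pL$, $\Delta^2\asymp p\ln L$ and $\Delta^2\asymp p/L$.

## 5 Discussion

### 5.1 Limitations

**Cost model.** We count executions only. Algorithm 1 uses $\lceil\ln^2T\rceil$ tests and as many pilot solutions, but vetting in Algorithm 2 draws a new solution for every execution. Charging for generation could change the trade-off.

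**Parameters.** Only Algorithm 1 is parameter-free. Theorem 2 is not uniform as $\eta\to0$ or $\delta\to0$. Theorem 3 does not cover the boundaries between its regimes.

### 5.2 Threats to Validity

Our results are asymptotic statements about Assumption 1, and we report no experiments. Real incorrect solutions often share bugs. Such dependence can mislead both vetting and matching, and our upper bounds do not address it.

## 6 Related Work

**Selection with plausible tests.** Execution-based clustering appears in AlphaCode [3] and CodeT [2]. Our model is due to Chen et al. [1], who also analyze MaxPass and CodeT on complete matrices. Later work studies test-driven selection rules [5], leave-one-out test weights [6] and the decision theory of $\mathcal B^4$ [7]. Its focus is the use of observed results.

**Partial execution.** The closest work in motivation is CPE [4]. It preserves a prescribed consensus decision on any fixed matrix, saves about 22–34% of the queries on its development matrices, and needs every entry in the worst case. It builds on mode estimation with partial feedback [8], whose truncated search is related to our matching step. Our objective is correctness under a generative model, and our lower bounds cover all selection rules.

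**Searching for rare populations.** Chandrasekaran and Karp [9], Malloy, Tang and Nowak [10], and Jamieson, Haas and Recht [11] study the search for a rare biased coin. Rate testing is that problem, whose cost is of order $1/(p\mu^2)$. Our sieve follows their sequential approach, and [10] already proves a logarithmic advantage for adaptivity. In those models the populations are independent. Here all solutions share the hidden vector $Y$, which produces the dependence on $\Delta$ and makes selection possible at $\mu=0$.

**Crowdsourcing and proof techniques.** Assumption 1 is a Dawid–Skene model [12] with two types of workers. The budget bounds in [13, 14] concern recovering task labels, whereas we seek one perfect worker. Our proofs use Wald's sequential test [15], a Poisson comparison in the style of Freedman [16], Maurey's sampling argument [17], and decoupling by mutual information as in Russo and Zou [18].

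## 7 Conclusion and Future Work

We determined the order of the number of executions needed to select a rare correct solution in the model behind $\mathcal B^4$, for known parameters bounded away from 0 and 1. We also obtained exact limits for a fixed positive test gap and for four regimes of a symmetric family. It remains open whether Theorem 2 can be matched without knowing the parameters, and how shared bugs change the budget.

## Appendix A: Proof of Theorem 1

Given $Y$, the solutions are independent. For the results of solution $i$ on a set $J$ of tests, the likelihood ratio of $X_i=1$ to $X_i=0$ is
$$\Lambda_i=\prod_{j\in J}\frac{\mathbf 1\{E_{ij}=Y_j\}}{\theta_1^{Y_j}(1-\theta_0)^{1-Y_j}}.\tag{1}$$
It is zero if one of these results exposes $i$. Otherwise it lies in $[1,(1-\kappa)^{-|J|}]$. When bounding Pass@1 from above, we may assume that the strategy is deterministic and never repeats an execution.

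**Lemma A.1.** *If $\kappa<1$, then $V^{\rm lab}(T)\le1-(1-p)(1-\kappa p)^T\le p(T+1)$.*

*Proof.* Fix $Y$. Let $P_0$ be the law of the transcript $\tau$ when all solutions are incorrect, and let $D$ count the exposed solutions. Taking $J$ to be all tests run on $i$,
$$P(\tau,X_{\hat\imath}=0)=P_0(\tau)(1-p)\prod_{i\ne\hat\imath}(1-p+p\Lambda_i)\ge P_0(\tau)(1-p)^{D+1}.$$
Each execution increases $D$ with conditional probability at most $\kappa$. Hence $\mathbb E_0(1-p)^D\ge(1-\kappa p)^T$. ∎

**Algorithm 1.** By passing to subsequences, it suffices to consider $p\to0$ and $pT\to c\in[0,\infty]$. Lemma A.1 gives the upper bound and settles $c=0$. Otherwise $T\to\infty$.

The fraction of correct pilot solutions is $o_P(1)$. Hoeffding's inequality and a union bound therefore give $\max_j|f_j-\theta_{Y_j}|=o_P(1)$. With probability tending to one, both classes contain $\Omega(m)$ tests, all guesses are right, and the kept class has exposure probability $\kappa$. The chance that an examined incorrect solution survives is then at most $T(1-\kappa)^{\Omega(m)}=o(1)$.

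Let $G$ be the position of the first correct solution in Step 4. Then $pG$ converges in law to a unit exponential. The costs of the preceding solutions are dominated by independent geometric variables of mean $1/\kappa$. The other costs total at most $m^2+m=o(T)$. The success probability is thus at least $1-e^{-\kappa c}-o(1)$.

**Nonadaptive strategies.** Put $k_0=L/(2\ln\frac1{1-\kappa})$. At most $T/k_0$ solutions receive more than $k_0$ executions. They are chosen independently of $X$, so one of them is correct with probability at most $pT/k_0$. By (1), every other solution has posterior probability at most $p(1-\kappa)^{-k_0}=\sqrt p$ of being correct. ∎

## Appendix B: Strategies for Theorems 2 and 3

### B.1 Screening and Confirmation

**Lemma B.1.** *Fix $0<\beta<a<w<1$ and $\varepsilon>0$. There are $h$ and $C$, independent of $n$, such that a sieve with independent strikes has the following properties.*

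1. *If each strike has probability at most $\beta$, the solution survives with probability at least $1-\varepsilon$.*
2. *If each strike has probability at least $w$, the solution survives $t$ trials with probability at most $Ce^{-2(w-a)^2t}$. Its expected number of trials is at most $C$.*

*Proof.* In the first case, Hoeffding's inequality bounds the probability of a discard by $\sum_{t\ge1}e^{-2(a-\beta)^2t-4(a-\beta)h}$. This is at most $\varepsilon$ for large $h$. In the second case, it bounds the probability of surviving $t$ trials by $e^{4(w-a)h-2(w-a)^2t}$, which is summable. ∎

Suppose $\theta_0,\theta_1\in[w,1-w]$ and each guess is wrong with probability at most $\beta$. The vetting errors are independent, and they are exactly the screening strikes of every correct solution. By part 1, *all* correct solutions survive with probability at least $1-\varepsilon$. Given $Y$ and $\hat Y$, part 2 applies to each incorrect solution.

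**Lemma B.2.** *Suppose $\theta_0,\theta_1\in[w,1-w]$. Consider a list of $N'=O(1/p)$ solutions, of which $b$ are correct.*

1. *Matching with $\lceil3L/w\rceil$ tests succeeds with probability $1-O(p)$ if $b\ge2$. It costs at most $N't_0+R+O(bL)$, where $t_0=\lceil\ln N'/\ln\frac1{1-w}\rceil$ and $R\ge0$ satisfies $\mathbb ER\le N'/w$.*
2. *If $\mu\ne0$, rate testing with $a=1/2$, $n=\lceil8L\rceil$ and a suitable $h$ succeeds with probability at least $1-\varepsilon-O(p)$ if $b\ge1$. Its expected cost is $O(\mu^{-2}(N'+bL))$.*

*Proof.* In matching, two correct solutions are never discarded. An incorrect solution agrees with a given other solution on $t$ fresh tests with probability at most $(1-w)^t$. It therefore remains after $t$ tests with probability at most $N'(1-w)^t$. Summing over $t\ge t_0$ gives the cost, and the error probability is at most $N'^2p^3$.

In rate testing, results on fresh tests are independent, with mean $\theta_y$ for a correct solution and $q$ for an incorrect one. By Hoeffding's inequality, the strike probabilities are at most $1/8$ and at least $7/8$, respectively. Lemma B.1 applies, and each incorrect solution survives with probability $O(p^2)$. ∎

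A test run on fresh solutions gives independent results. Their mean is $p+(1-p)\theta_1$ if the test is correct and $(1-p)\theta_0$ otherwise. Whenever $|\Delta|\gg p$, choosing the nearer mean after $O(\Delta^{-2})$ executions gives any prescribed constant error probability.

### B.2 Upper Bound in Theorem 2

Put $u=sK$, and take $w=\eta$, $a=\eta/2$, $\beta=\eta/4$ and $\varepsilon=\delta/8$. Choose $N=O(1/p)$ so that at least two of the $N$ solutions are correct with probability at least $1-\varepsilon$. Confirm by matching if $K=L$, and by rate testing otherwise.

If $u\ge2$, then $|\Delta|\ge\sqrt{2p/L}\gg p$. Vet $n=\lceil2\eta^{-2}\ln u\rceil=O(L)$ tests. The expected number of incorrect survivors is $O(N/u)$. The expected total cost is
$$O\big(\Delta^{-2}\ln u+p^{-1}+K/(pu)+L^2\big),$$
and $K/(pu)=\Delta^{-2}$.

If $u<2$, skip vetting and screening. The expected cost is $O(K/p)$, and $K/p\le2\Delta^{-2}\ln(1+u)$.

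In both cases, stop at $1/\varepsilon$ times the bound on the expected cost. The total error is at most $4\varepsilon+O(p)\le\delta$. ∎

### B.3 Attaining the Limits in Theorem 3

In each construction, there are $O_P(1)$ correct solutions among the $N$ candidates. They cost $O_P(L)$ executions in total, which is negligible.

**Regimes (a) and (b).** Fix $\varepsilon>0$ and take $N=\lfloor c/((1+\varepsilon)p)\rfloor$. Use $w=1/4$, $a=1/8$ and $\beta=1/16$.

Before screening, insert a gate of $r$ additional tests, each vetted to error $\varepsilon/r$. The gate discards a solution at its first disagreement with a guess. All correct solutions pass it with probability at least $1-\varepsilon$. It costs at most $(2+o_P(1))N$ executions, and an incorrect solution passes with probability at most $(3/4)^r$. Choose the constant $r$ so that $C(3/4)^r\le\varepsilon^2$, with $C$ from Lemma B.1. Screening the remaining incorrect solutions then costs at most $\varepsilon N$ with probability at least $1-\varepsilon$.

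In (a), choose $n=O(L)$ so that an incorrect solution survives screening with probability $O(p^2)$, and return any survivor. Vetting costs $O(L/\Delta^2)=o(1/p)$.

In (b), choose $n=O(\ln L)$ so that this survival probability is $O(L^{-2})$, and use matching. Vetting costs $O(\ln L/\Delta^2)=o(1/p)$, and matching costs $o_P(1/p)$.

Up to probability $3\varepsilon+o(1)$, the strategy succeeds within budget if the $N$ candidates contain one correct solution in (a), or two in (b). Their number converges to a Poisson variable of mean $c/(1+\varepsilon)$. Let $\varepsilon\to0$.

**Regime (c), $c>1$.** Fix $z\in(0,1/5)$. Vet each test until its number of passes minus its number of failures reaches $\pm\ell$, where $\ell=\lceil z/\Delta\rceil$, and guess by the sign. This random walk has drift $\pm\Delta'$, where $\Delta'=p+(1-p)\Delta\sim\Delta$. The gambler's ruin formula gives the error probability
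$$\Big(1+\big(\tfrac{1+\Delta'}{1-\Delta'}\big)^{\ell}\Big)^{-1}\longrightarrow\frac{1-\tanh z}2 .$$
By Wald's identity, the mean duration is $(1+o(1))z\tanh z/\Delta^2$.

Before the exit, the square of the walk has drift at least $1-2\ell\Delta'\ge1/2$. The mean exit time from any starting point is therefore at most $2\ell^2$. By the Markov property, the duration has second moment $O(\ell^4)$.

Since $z/\tanh z\to1$ as $z\to0$, we can choose constants $z$ and $(1-\tanh z)/2<\beta<a<w<1/2$ such that
$$\frac{z\tanh z}{2(w-a)^2}<2c .$$
Vet $n=\lceil\ln(sL)/(2(w-a)^2)\rceil$ tests. Since $n\to\infty$, Chebyshev's inequality shows that, with probability tending to one, vetting uses at most a fixed fraction of $T$ smaller than one.

Take $N=O(1/p)$ with a sufficiently large constant. Screening costs $O_P(1/p)$ and leaves $O_P(N/(sL))$ incorrect solutions. Matching then costs $O_P(\Delta^{-2}+L)$. Both costs are $o_P(T)$, because $\ln(sL)\to\infty$ and $\ln(sL)/s\to\infty$. The limiting error can thus be made arbitrarily small.

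**Regime (d).** Replacing $\Delta$ by zero changes the joint law of the labels and the transcript by a KL divergence of at most $\Delta^2T=o(1)$. By Pinsker's inequality, we may assume $\Delta=0$, both here and in the converse.

Fix $\varepsilon\in(0,c)$ and a dyadic number $\lambda\in(0,1]$ with denominator $2^r$. Run $N=\lfloor(c-\varepsilon)/(\lambda p)\rfloor$ solutions on $r$ tests. Keep those whose results lie in a fixed set of $\lambda2^r$ strings. With probability $\lambda$, independently of $X$, all correct solutions are kept.

The list has size $(c-\varepsilon+o_P(1))/p$. By Lemma B.2 with $w=1/2$, matching stays within budget with probability tending to one. The limiting Pass@1 is at least $\lambda g((c-\varepsilon)/\lambda)$. Finally, $\sup_{0<\lambda\le1}\lambda g(c/\lambda)=\hat g(c)$. ∎

## Appendix C: Converses for Theorems 2 and 3

### C.1 Deep Solutions and Comparison Models

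Fix a deterministic strategy and an integer $k\ge1$. Call a solution **deep** once it has been executed $k$ times. After the selection, run $k$ fresh tests on $\hat\imath$, and pad to exactly $T'=T+k$ executions. By exchangeability, we may number solutions and tests in order of first use, so all indices lie in $[T']$.

At most $T'/k$ solutions become deep. Let $Z$ count the correct ones among them. Success implies $Z\ge1$.

From now on, $\Lambda_i$ is (1) computed from the first $k$ executions of $i$, or from all of them if there are fewer. Define
$$\pi_i=\frac{p\Lambda_i}{1-p+p\Lambda_i}\le p\Lambda_i,\qquad W=\sum_{i\text{ deep}}\pi_i .$$
Let $\omega\le p(1-\kappa)^{-k}$ be the largest possible value of $\pi_i$, and put $\xi=\omega kpT'$. Besides the true law $P$, we use three laws of $(Y,\tau)$.

- Under $P^{\rm tr}$, a correct solution behaves like an incorrect one after its first $k$ executions.
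- Under $P_0$, all solutions are incorrect.
- Under $Q$, the results are independent $\mathrm{Bern}(q)$ variables, and $Y$ is drawn independently from its prior.

The models $P$ and $P^{\rm tr}$ can be coupled until a correct solution becomes deep. Under $P^{\rm tr}$, given $(Y,\tau)$, the $X_i$ are independent with means $\pi_i$. Hence
$$\text{Pass@1}\le P^{\rm tr}(Z\ge1)\le\mathbb E^{\rm tr}\min\{1,W\}.\tag{2}$$

**Lemma C.1.** *If $\theta_0,\theta_1\in[\eta,1-\eta]$, then*
$$\mathrm{KL}(P^{\rm tr}\Vert P_0)\le\frac{2\xi}\eta,\qquad \mathrm{KL}(P^{\rm tr}\Vert Q)\le\frac4\eta(\Delta^2T'+\xi).$$

*Proof.* Suppose step $t$ runs test $j$ on solution $i$. Let $\sigma_t$ be the value of $\pi_i$ before this step if $i$ is not yet deep, and zero otherwise. Given $Y$ and the past, the pass probability under $P^{\rm tr}$ is within $\sigma_t$ of $\theta_{Y_j}$, and hence within $\sigma_t+|\Delta|$ of $q$.

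The sum $\mathbb E^{\rm tr}\sum_t\sigma_t$ is the expected number of executions of correct solutions that are not yet deep. It is at most $kpT'$, so $\mathbb E^{\rm tr}\sum_t\sigma_t^2\le\xi$. Now use the chain rule and $\mathrm{KL}(\mathrm{Bern}(x)\Vert\mathrm{Bern}(y))\le(x-y)^2/(y(1-y))$. ∎

We also use the Donsker–Varadhan inequality $\mathbb E_\nu F\le\mathrm{KL}(\nu\Vert\nu')+\ln\mathbb E_{\nu'}e^F$. For $0\le f\le1$ and $\lambda>0$, it gives
$$\lambda\,\mathbb E_\nu f\le\mathrm{KL}(\nu\Vert\nu')+e^\lambda\,\mathbb E_{\nu'}f.\tag{3}$$

### C.2 Lower Bound in Theorem 2

**Lemma C.2.** *Suppose $\theta_0,\theta_1\in[\eta,1-\eta]$, $k\mu^2\le\eta/8$ and $(1+|\Delta|/\eta)^k\le2$. Then $\mathbb E_QW\le6pT'/k$.*

*Proof.* Let $A_i$ be the product, over the executions defining $\Lambda_i$, of $\theta_y/q$ for each pass and $(1-\theta_y)/(1-q)$ for each failure. Averaging (1) over $Y$ gives
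$$\mathbb E_Q[\Lambda_i\mid\tau]\le(1+|\Delta|/\eta)^kA_i\le2A_i .$$

Under $Q$, the running product $A_i(t)$ is a martingale starting at 1. Each factor has variance $v=\mu^2/(q(1-q))$, and $vk\le1/4$. Let $\chi_{it}$ indicate that step $t$ is one of the first $k$ executions of $i$. This is determined before step $t$. Put $S=\sum_i\mathbb E_Q(A_i-1)^2$. Then
$$S=v\sum_{i,t}\mathbb E_Q\big[\chi_{it}A_i(t-1)^2\big]\le2vT'+2v\sum_{i,t}\mathbb E_Q\big[\chi_{it}(A_i(t-1)-1)^2\big]\le2vT'+2vkS .$$
The last step uses that $(A_i(t)-1)^2$ is a submartingale and that $\sum_t\chi_{it}\le k$. Thus $S\le4vT'\le T'/k$. Since $A_i\le2+(A_i-1)^2$, we obtain $\mathbb E_Q\sum_{i\text{ deep}}A_i\le3T'/k$. ∎

Let $T=T_\delta$, $u=sK$ and $\Psi=\Delta^{-2}\ln(1+u)\le K/p$. Lemma A.1 gives $T\ge(1-\delta)/p-1$. It remains to prove $T=\Omega(\Psi)$.

Put $c_0=\min\{\eta/8,\,1/(2\ln(1/\eta))\}$. There is nothing more to prove if $K<2/c_0$, if $\Psi\le1/p$, or if $T>K/p$. Otherwise, take $k=\lfloor c_0K\rfloor\ge c_0K/2$. For small $p$,
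$$T'\le2T,\qquad\omega\le\sqrt p,\qquad\xi\le2\sqrt p\,L^2=o(1).$$
Moreover, $\Psi>1/p$ implies $\Delta^2\le2pL$. Hence $k|\Delta|\to0$, and Lemma C.2 applies.

Apply (3) with $f=\min\{1,W\}$ and $\lambda=1+\ln(1+u)$. Using (2), both lemmas and $\Delta^2=up/K$, we get
$$(1-\delta)\big(1+\ln(1+u)\big)\le C_\eta(1+u)\frac{pT}K+o(1).$$
Since $(1+\ln(1+u))/(1+u)\ge\ln(1+u)/u$, with the right side read as 1 at $u=0$, this gives $T=\Omega(\Psi)$. ∎

### C.3 Converses in Regimes (a) and (c)

Regime (a) follows from Lemma A.1, since $\kappa\to1/2$.

For the other regimes, fix $\varepsilon\in(0,1)$ and take $k=\lfloor(1-\varepsilon)\log_2(1/p)\rfloor$. In all of them, $pT'=O(L)$, $\omega\le p^\varepsilon$ and $\xi=O(p^\varepsilon L^2)$. A deep solution has $\mathbb E_Q[\Lambda_i\mid\tau]=(1+\Delta)^{-k}\le1$, so
$$\mathbb E_QW\le pT'/k.\tag{4}$$

In regime (c), let $c<c'<1$. Under $P_0$, each result agrees with its test label independently with probability $(1+\Delta)/2$. Thus $\ln(dP_0/dQ)$ is a sum of $T'$ independent terms $\ln(1\pm\Delta)$. It has mean $(c+o(1))\ln(sL)$ and variance $O(\ln(sL))$.

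It follows that $dP_0/dQ\le(sL)^{c'}$ with $P_0$-probability tending to one. By (2), Lemma C.1, Pinsker's inequality and (4),
$$\text{Pass@1}\le(sL)^{c'}\frac{pT'}k+o(1)=O\big((sL)^{c'-1}\ln(sL)\big)+o(1)\to0.\qquad∎$$

### C.4 One Correct Solution Is Not Enough

**Lemma C.3.** *In regimes (b) and (d), $\text{Pass@1}\le P(Z\ge2)+o(1)$.*

*Proof.* Let $P^{(i)}$ be the model in which $X_i=1$, solution $i$ behaves correctly throughout, and all other solutions are truncated as in $P^{\rm tr}$. Let $Q^{(i)}$ be the model in which the matrix consists of independent fair bits and $Y$ is *defined* to be its $i$-th row.

Given $Y$, executions of $i$ have the same deterministic results in both models. The proof of Lemma C.1 applies to the other executions, giving
$$\mathrm{KL}(P^{(i)}\Vert Q^{(i)})=O(\Delta^2T'+\xi).\tag{5}$$
The transcript has the same law under every $Q^{(i)}$, so $\sum_iQ^{(i)}(\hat\imath=i)=1$. The coupling and (3), with $\lambda=L/2$, yield
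$$P(X_{\hat\imath}=1,Z=1)\le p\sum_{i\le T'}P^{(i)}(\hat\imath=i)\le O\Big(\frac{pT'(\Delta^2T'+\xi)}L\Big)+\frac{2\sqrt p}L .$$
In (b), $pT'=O(1)$ and $\Delta^2T'=o(L)$. In (d), $pT'=O(L)$ and $\Delta^2T'=o(1)$. The bound vanishes in both cases. ∎

### C.5 Converse in Regime (b)

Work under the true law $P$, with $Y$ included in the history. Each $\pi_i$ evolves as the posterior of $X_i$, stopped when $i$ becomes deep. It is therefore a martingale with mean $p$. Each step changes only one of these martingales, so
$$\mathbb E\Big(\sum_i(\pi_i-p)\Big)^2=\sum_i\mathbb E(\pi_i-p)^2\le\omega pT'=o(1).$$

Let $D$ count the solutions with $\pi_i=0$. Each step increases $D$ with conditional probability at most $1/2$, so $pD\le c+o_P(1)$. Every other solution has $\pi_i\ge p$. Hence
$$W\le\frac{pT'}k+\sum_i(\pi_i-p)+pD\le c+o_P(1).$$

Now reveal $X_i$ to the analyst when $i$ becomes deep. Given the history and the previously revealed labels, it equals 1 with probability $\pi_i$. We can generate these labels from a unit-rate Poisson process: assign to $i$ the next interval of length $-\ln(1-\pi_i)$, and set $X_i=1$ if that interval contains a point.

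The intervals have total length at most $W/(1-\omega)\le c+o_P(1)$. Therefore $P(Z\ge2)\le g(c)+o(1)$, and Lemma C.3 completes the proof. ∎

### C.6 Converse in Regime (d)

As in B.3, assume $\Delta=0$. Let $M=\lfloor T'/k\rfloor=O(1/p)$. For $m\le M$, let $\Gamma_m\subset\{0,1\}^{T'}$ be the subcube specified by the first $k$ results of the $m$-th solution to become deep. Let $\mathbf e_m$ be that solution's complete row. If there is no such solution, put $\Gamma_m=\emptyset$ and count its terms below as zero. Then $W=W(Y)$, where
$$W(\mathbf y)=\omega\sum_m\mathbf 1\{\mathbf y\in\Gamma_m\},\qquad\omega\le p2^k .$$

**Step 1: passing to a uniform matrix.** The couplings give
$$P(Z=0)=\mathbb E^{\rm tr}\prod_{l\text{ deep}}(1-\pi_l),\qquad P(Z=1)=p\sum_i\mathbb E^{(i)}\Big[\mathbf 1\{i\text{ deep}\}\prod_{l\ne i,\ l\text{ deep}}(1-\pi_l)\Big].$$
Both products are at least $(1-\omega)^{W/\omega}\ge e^{-W}-O(\omega)$. We use Lemma C.1, (5) and Pinsker's inequality, noting that $pT'\sqrt\xi\to0$. This gives
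$$P(Z\le1)\ge\mathbb E_Qe^{-W(Y)}+p\sum_m\mathbb E_Qe^{-W(\mathbf e_m)}-o(1).\tag{6}$$

The function $W$ may depend on the rows $\mathbf e_m$, because the strategy can keep executing deep solutions. We show that this dependence is negligible on average.

**Step 2: compressing $W$.** Retain each nonempty $\Gamma_m$ independently with probability $\sqrt\omega$. Let $\mathcal R$ be the list of retained subcubes, and put
$$\widetilde W(\mathbf y)=\sqrt\omega\sum_{\Gamma\in\mathcal R}\mathbf 1\{\mathbf y\in\Gamma\}.$$
For a point $\mathbf y$ chosen independently of the retention coins, $\widetilde W(\mathbf y)$ has conditional mean $W(\mathbf y)$ and conditional variance at most $\sqrt\omega\,W(\mathbf y)$. Since $|e^{-x}-e^{-x'}|\le|\sqrt x-\sqrt{x'}|\le|x-x'|/\sqrt{x'}$, we have
$$\mathbb E\big|e^{-\widetilde W(\mathbf y)}-e^{-W(\mathbf y)}\big|\le\omega^{1/4}.\tag{7}$$
There are at most $(2T')^k$ possible subcubes, so
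$$H(\mathcal R)\le\ln(M+1)+\sqrt\omega\,Mk\ln(2T')=o(1/p).$$

**Step 3: decoupling the rows.** Generate the results under $Q$ as follows. A tape $U$ of fair bits supplies the first $k$ results of every solution. Independent uniform vectors $B_1,\dots,B_M\in\{0,1\}^{T'}$ supply the remaining entries of the deep rows. Thus $\mathbf e_m$ is $B_m$ with the coordinates fixed by $\Gamma_m$ overwritten.

The subcube $\Gamma_m$ is determined by $(U,B_{<m})$, which is independent of $B_m$. Therefore
$$\sum_mI(B_m;\mathcal R,\Gamma_m)\le\sum_mI(B_m;\mathcal R\mid U,B_{<m})\le H(\mathcal R).$$
Let $\mathbf e_m'$ be formed in the same way from an independent copy of $B_m$. Given the transcript and $\mathcal R$, it is uniform on $\Gamma_m$. By the Pinsker and Cauchy–Schwarz inequalities,
$$\sum_m\big|\mathbb Ee^{-\widetilde W(\mathbf e_m)}-\mathbb Ee^{-\widetilde W(\mathbf e'_m)}\big|\le\sqrt{MH(\mathcal R)/2}=o(1/p).$$
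Together with two applications of (7), this allows us to replace $\mathbf e_m$ by $\mathbf e'_m$ in (6).

**Step 4: concavity.** Under $Q$, the vector $Y$ is uniform and independent of the transcript. Hence
$$p\sum_m\mathbb E_Qe^{-W(\mathbf e'_m)}=\frac{p2^k}\omega\,\mathbb E_Q\big[We^{-W}\big]\ge\mathbb E_Q\big[We^{-W}\big].$$
By (6), Jensen's inequality and (4),
$$P(Z\ge2)\le\mathbb E_Q\,g(W)+o(1)\le\hat g(\mathbb E_QW)+o(1)\le\hat g\Big(\frac c{1-\varepsilon}\Big)+o(1).$$
Apply Lemma C.3 and let $\varepsilon\to0$. ∎
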